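# Higher Order Influence Functions with Stable Projection Kernels: A Short Proof of the Bias and Variance Bounds

Claude

*Autonomous unpublished manuscript*

KEY WORDS: Higher order influence functions, Weighted average treatment effect, Coarsening at random, U-statistics, Residual fitting.

## Abstract

We give a short proof of Proposition 1 of Li, Tchetgen, van der Vaart and Robins (2005), for every fixed order and every kernel dimension. Their estimator is the permutation average of a first order estimator whose outcome regression has been updated on independent blocks of data. Both bounds follow from this one recursion. Our variance bound assumes bounded initial estimators and, from order three on, a projection that is bounded in supremum norm, as their wavelet projection is. Examples show that the variance bound is false if either assumption is simply omitted.

## 1. Introduction

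Li et al. (2005), henceforth Part II, state bias and variance bounds for a $p$th order U-statistic estimator $\hat\psi_p$ introduced by Tchetgen et al. (2005), henceforth Part I. They derive the bias for $p=1,2,3$ in turn and defer larger $p$. Their variance calculation treats the component U-statistics as degenerate, which they are under the estimated law but not under the true one.

General $p$ was taken up by Robins et al. (2008, 2017). The bias has a closed form, given in Proposition 1 of Liu et al. (2017). The variance is the harder part. Liu et al. (2017) report that its proof in Robins et al. (2017) used an incorrect lemma, and that the corrected version uses the Hoeffding decomposition. On that route one projects each U-statistic kernel onto the subsets of its arguments and bounds the resulting terms.

The proof below avoids that decomposition. Once the estimator is written as a permutation average, we need only the variance of a sample mean and the orthogonality of martingale differences. Section 2 defines the estimator and the recursion. Section 3 describes the results, and Section 4 credits related ideas. Formal statements and proofs are in the Appendix.

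### 1.1 The WATE and CAR Functionals

The data are $n$ i.i.d. observations with covariate $X\in[0,1]^d$, binary $A$ and outcome $Y$. Estimators $\hat b,\hat\omega,\hat g$ of the functions defined below come from an independent training sample. All expectations and variances are conditional on that sample.

For the weighted average treatment effect (WATE), $\psi=E\,\mathrm{cov}(Y,A|X)$. Under coarsening at random (CAR), $Y$ is seen only if $A=1$, and $\psi=E\,b(X)$. For CAR we parametrize by the inverse probability of observation, as in Robins et al. (2017).

| | WATE | CAR |
|---|---|---|
| $b(X)$ | $E(Y\mid X)$ | $E(Y\mid A=1,X)$ |
| $\omega(X)$ | $E(A\mid X)$ | $1/E(A\mid X)$ |
| $T$ | $1$ | $A$ |
| $\hat\epsilon$ | $Y-\hat b(X)$ | $A(Y-\hat b(X))$ |
| $\hat\Delta$ | $A-\hat\omega(X)$ | $A\hat\omega(X)-1$ |
| $D$ | $\hat\epsilon\hat\Delta$ | $\hat b(X)+\hat\omega(X)\hat\epsilon$ |
| $\delta_\omega$ | $\omega-\hat\omega$ | $\hat\omega-\omega$ |

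Let $\delta_b=b-\hat b$, and let $g(x)$ be $E(T|X=x)$ times the density of $X$. In both models, conditioning on $X$ gives

$$
\begin{aligned}
E[Th(X)]&=\int hg, & E[\hat\epsilon\,h(X)]&=\int h\delta_bg,\\
E[\hat\Delta\,h(X)]&=\int h\delta_\omega g, & ED-\psi&=\int\delta_b\delta_\omega g.
\end{aligned}\tag{1}
$$

The model puts $b,\omega,g$ in Hölder balls with exponents $\beta_b,\beta_\omega,\beta_g$, so these functions are bounded. It also requires:

- **(a.1)** $|b|\le C$.
- **(a.2)** $\mathrm{var}(Y|X,T=1)\le C$.
- **(a.3)** $1/C\le g\le C$.

Throughout, $C$ denotes a constant that may change from line to line. It may depend on $p$ and on the constants in the assumptions, but not on $n$ or on the dimension $m$ introduced next.

## 2. Design of the Estimators

The kernel conditions (a.4)–(a.7) are stated in Part I, which we have not seen. We take them in the form in which the Appendix of Part II uses and verifies them.

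- **(a.4)** $K(x,y)=\Phi(x)^{\top}\Phi(y)$, where $\Phi$ is an $L_2(\hat g)$-orthonormal basis of an $m$-dimensional space $L_m$. We write $K$ also for the $L_2(\hat g)$ projection onto $L_m$, and $\Pi$ for the $L_2(g)$ projection onto $L_m$.
- **(a.5)** $\|h-\Pi h\|_g\le Cm^{-\beta/d}$ for $h$ in the Hölder ball of $b$ or of $\omega$, where $\beta$ is the exponent of that ball and $\|\cdot\|_g$ is the $L_2(g)$ norm.
- **(a.6)** $E\prod_{s=1}^{p-1}K(X_s,X_{s+1})^2\le Cm^{p-1}$.

Condition (a.7) says that the kernels of $\Pi$ and $K$ agree up to a relative error of order $\|\hat g-g\|_\infty$. We do not need it. The conditions on the initial estimators are:

- **(a.8.1)** $\hat b$ and $\hat\omega$ lie in the Hölder balls of $b$ and $\omega$, or they lie in $L_m$.
- **(a.8.2)** $\|\delta_b\|_g=O_P(n^{-\beta_b/(2\beta_b+d)})$, $\|\delta_\omega\|_g=O_P(n^{-\beta_\omega/(2\beta_\omega+d)})$, and $\|\hat g-g\|_\infty=O_P((\log n/n)^{\beta_g/(2\beta_g+d)})$.

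Bounds that involve the training sample need only hold with probability tending to one.

Put $M=I-T\Phi(X)\Phi(X)^{\top}$. Let $\mathbb V_n$ average over ordered tuples of distinct observations, with subscripts marking positions in the tuple. The estimator is

$$
\hat\psi_p=\mathbb V_n(D)-\sum_{j=2}^p\mathbb V_n\!\left(\hat\epsilon_1\Phi(X_1)^{\top}M_2\cdots M_{j-1}\Phi(X_j)\hat\Delta_j\right).\tag{2}
$$

For the WATE and $p\le3$ this formula is displayed in Part II. For general $p$ and for CAR, see Liu et al. (2017, Section 3.1).

We analyze (2) through a second estimator. Take $p$ disjoint blocks of $\lfloor n/p\rfloor$ observations, and let $\mathbb P_j$ average over block $j$. Starting from $f_0=0$, set

$$
f_j(x)=f_{j-1}(x)+\mathbb P_j\big[K(x,X)\{\hat\epsilon-Tf_{j-1}(X)\}\big],\qquad 1\le j\le p-1,\tag{3}
$$

$$
\tilde\psi_p=\mathbb P_p\big[D-\hat\Delta f_{p-1}(X)\big].
$$

Each step smooths the residuals of the current fit $\hat b+f_{j-1}$ on a fresh block and adds the result to the fit. Then $\tilde\psi_p$ is the first order estimator on the last block, with $\hat b+f_{p-1}$ in place of $\hat b$.

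## 3. Results

Define the truncation and estimation bias rates

$$
TB_m=m^{-(\beta_b+\beta_\omega)/d},\qquad
EB_p=n^{-\frac{\beta_b}{2\beta_b+d}-\frac{\beta_\omega}{2\beta_\omega+d}}\left(\frac{\log n}{n}\right)^{\frac{(p-1)\beta_g}{2\beta_g+d}}.
$$

Under the conditions above, Proposition 1 bounds the bias of $\hat\psi_p$ at the rate $I(p\ge2)TB_m+EB_p$. It bounds the variance at the rate $n^{-1}\max\{1,(m/n)^{p-1}\}$ under two further conditions, which Part II does not list.

- **(b.1)** $|\hat b|,|\hat\omega|\le C$.
- **(b.2)** If $p\ge3$, then $\sup_x\int|K(x,y)|\hat g(y)\,dy\le C$.

Both hold in the construction of Part II. The initial estimators there are truncated, and (b.1) is in any case automatic under the first alternative of (a.8.1). We check (b.2) for the wavelet kernel in the Appendix. Supremum norm stability of this type is a standard hypothesis in later work; see Assumption 2 of Liu et al. (2026) and the references given there.

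Proposition 2 shows that neither condition can be deleted, even when (a.7) holds. Thus, with (a.4)–(a.7) read as above, the variance statement of Part II needs a correction of this kind.

## 4. Discussion/Conclusion

The ingredients of the proof are known. Writing a U-statistic as a permutation average of a statistic with more independence is a device of Hoeffding (1963). Repeated residual fitting is Tukey's twicing, or $L_2$ boosting (Bühlmann and Yu, 2003), and Newey et al. (2004) use twicing to reduce the bias of functionals. The martingale expansion of a linear recursion is standard in stochastic approximation (Polyak and Juditsky, 1992).

The closest construction we know is that of Shi et al. (2021), who debias a nuisance estimate repeatedly and insert it in a doubly robust estimator; see also Chernozhukov and Shi (2026). Koltchinskii and Li (2026) estimate the terms of a Taylor expansion from independent blocks. Chang and Kuchibhotla (2026) use permutations and a recursion to compute U-statistic corrections. The bias identity (5) below is the known one.

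Our contribution is to use (3) to analyze the original estimator (2), so that its variance reduces to the single inequality (6). Blocking costs constants that depend on $p$. We make no claim about efficiency constants or about orders that grow with $n$.

## 5. Appendix

**Proposition 1.** *Fix $p\ge1$, and let $m=m(n)\ge 1$ be arbitrary. Assume (a.1)–(a.6), (a.8.1) and (a.8.2). For both the WATE and the CAR functional,*

$$
E\hat\psi_p-\psi=I(p\ge2)\,O(TB_m)+O_P(EB_p).
$$

*If (b.1) and (b.2) also hold, then*

$$
\mathrm{var}\,\hat\psi_p=O_P\!\left(\frac1n\max\left\{1,\left(\frac mn\right)^{p-1}\right\}\right).
$$

**Proof.** Let $r=g/\hat g$ and $\eta=\|1-r\|_\infty$. With probability tending to one, $1/2\le r\le2$, and we work on that event. There $\eta\le1$ and $\eta\le C\|\hat g-g\|_\infty$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu)$, where $d\mu=\hat g\,dx$. The law of $X$ is at most $C\mu$. Define

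$$
Ra=K[(1-r)a],\qquad a\in L_m.
$$

Since $\langle Ra,a'\rangle=\int(1-r)aa'\,d\mu$, the operator $R$ is self-adjoint on $L_m$ with norm at most $\eta$.

*Step 1: reduction to $\tilde\psi_p$.* Write $f_j=\Phi^{\top}c_j$. Then (3) reads $c_j=(\mathbb P_jM)c_{j-1}+\mathbb P_j(\Phi\hat\epsilon)$, so

$$
\tilde\psi_p=\mathbb P_pD-\sum_{i=1}^{p-1}\mathbb P_i(\hat\epsilon\Phi^{\top})(\mathbb P_{i+1}M)\cdots(\mathbb P_{p-1}M)\,\mathbb P_p(\Phi\hat\Delta).
$$

The $i$th summand averages the kernel of order $p-i+1$ in (2) over tuples with one observation from each of blocks $i,\dots,p$. These observations are distinct, so averaging $\tilde\psi_p$ over all $n!$ orderings of the data gives $\hat\psi_p$. The reordered copies all have the same law. By Jensen's inequality,

$$
E\hat\psi_p=E\tilde\psi_p,\qquad \mathrm{var}\,\hat\psi_p\le\mathrm{var}\,\tilde\psi_p.
$$

*Step 2: bias.* By (1) and (3),

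$$
f_j=Rf_{j-1}+K[r\delta_b]+\xi_j,\tag{4}
$$

where $\xi_j\in L_m$ has mean zero given the earlier blocks. The function $\delta_b-\Pi\delta_b$ is $L_2(g)$-orthogonal to $L_m$, so $K[r\delta_b]=K[r\Pi\delta_b]=(I-R)\Pi\delta_b$. Taking means in (4) therefore gives $Ef_j=(I-R^j)\Pi\delta_b$. By (1) and the same orthogonality,

$$
\begin{aligned}
E\tilde\psi_p-\psi&=\int(\delta_b-Ef_{p-1})\,\delta_\omega\,g\\
&=\int(\delta_b-\Pi\delta_b)(\delta_\omega-\Pi\delta_\omega)\,g+\int(R^{p-1}\Pi\delta_b)\,\delta_\omega\,g.
\end{aligned}\tag{5}
$$

Apply Cauchy–Schwarz to each term. The first is $O(TB_m)$ by (a.5) and (a.8.1). The second is at most $C\eta^{p-1}\|\delta_b\|_g\|\delta_\omega\|_g$ in absolute value, which is $O_P(EB_p)$ by (a.8.2). For $p=1$ the whole bias is $\int\delta_b\delta_\omega g=O_P(EB_1)$.

*Step 3: variance.* Put $v_j(x)=1+Ef_j(x)^2$. By (a.1), (a.2) and (b.1), the quantities $E(\hat\epsilon^2|X)$, $|\hat\Delta|$ and $ED^2$ are bounded.

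For nonrandom $a\in L_m$, and given the earlier blocks, $\langle a,\xi_i\rangle$ is the centered average of $a(X)\{\hat\epsilon-Tf_{i-1}(X)\}$ over block $i$. Hence $E\langle a,\xi_i\rangle^2\le Cn^{-1}\int a^2v_{i-1}\,d\mu$. By (4), $f_j-Ef_j=\sum_{i=1}^jR^{j-i}\xi_i$, a sum of martingale differences. Since $R$ is self-adjoint,

$$
\mathrm{var}\langle a,f_j\rangle\le\frac Cn\sum_{i=1}^{j}\int(R^{j-i}a)^2\,v_{i-1}\,d\mu.\tag{6}
$$

Also, conditioning on the first $p-1$ blocks and using (1),

$$
\mathrm{var}\,\tilde\psi_p\le\frac Cn\int v_{p-1}\,d\mu+\mathrm{var}\langle K[r\delta_\omega],f_{p-1}\rangle.\tag{7}
$$

We use (6) twice: with $a=K[r\delta_\omega]$, and with $a=K_x:=K(x,\cdot)$. For the latter, $\langle K_x,f_j\rangle=f_j(x)$ and $\|K_x\|^2=K(x,x)=:k(x)$.

For $p=1$, (7) is already the result. For $p=2$, (6) says $\mathrm{var}\langle a,f_1\rangle\le C\|a\|^2/n$. Since $\|Ef_1\|\le C$ and $\int k\,d\mu=m$, the right side of (7) is at most $Cn^{-1}(1+m/n)$.

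Let $p\ge3$. By (b.2), $K$ and $R$ are bounded in supremum norm. So for $l,j<p$ the functions $R^lK[r\delta_\omega]$ and, by (4), $Ef_j$ are uniformly bounded. The two uses of (6) give

$$
\mathrm{var}\,\tilde\psi_p\le\frac Cn\sum_{j=0}^{p-1}\int v_j\,d\mu,\tag{8}
$$

$$
v_j(x)\le C+\frac Cn\sum_{i=1}^{j}\int Q_{j-i}(x,y)\,v_{i-1}(y)\,d\mu(y).\tag{9}
$$

Here $Q_l(x,y)=\langle R^lK_x,K_y\rangle^2$ is symmetric, and $\int Q_l(x,y)\,d\mu(y)=\|R^lK_x\|^2\le k(x)$.

Suppose that $k\le Cm$, as holds for wavelets and as Liu et al. (2017, 2026) assume. Then (9) gives $v_j\le C(1+m/n)^j$ by induction, and (8) finishes the proof.

*Step 4: kernels with only the moment bound (a.6).* This step is needed only if $k\le Cm$ fails. Iterating (9) bounds $\int v_j\,d\mu$ by $C$ plus a bounded number of terms

$$
\frac C{n^q}\int\prod_{s=1}^qQ_{l_s}(x_{s-1},x_s)\,d\mu(x_0)\cdots d\mu(x_q),\qquad 1\le q\le j.
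$$

We bound these as one bounds the number of walks in a graph by powers of the degrees. Split the domain according to which point $x_t$ has the largest value of $k$. Integrate out the other points, working inward from the two ends. Each integration contributes a factor of at most $k(x_t)$, so the integral is at most $(q+1)\int k^q\,d\mu$. Thus (8) gives

$$
\mathrm{var}\,\tilde\psi_p\le\frac Cn\left\{1+\int(k/n)^{p-1}\,d\mu\right\}.
$$

Now $k(x)=\int K(x,y)^2\,d\mu(y)$ and $K(x,y)^2\le k(x)k(y)$. Hölder's inequality for the measure $|K(x,y)|\,d\mu(y)$, whose mass is bounded by (b.2), gives

$$
k(x)^{2q+1}\le C\int|K(x,y)|^{2q+2}\,d\mu(y)\le Ck(x)^q\int K(x,y)^2k(y)^q\,d\mu(y).
$$

Hence $k(x)^{q+1}\le C\int K(x,y)^2k(y)^q\,d\mu(y)$. Apply this for $q=p-2,\dots,0$. Since $\mu$ is at most twice the law of $X$, (a.6) yields

$$
\int k^{p-1}\,d\mu\le C\,E\prod_{s=1}^{p-1}K(X_s,X_{s+1})^2\le Cm^{p-1}.\qquad\blacksquare
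$$

**Verification of (b.2) for wavelets.** The projection kernel of Part II is

$$
K(x,y)=\frac{\sum_l\phi_l(x)\phi_l(y)}{\sqrt{\hat g(x)\hat g(y)}}.
$$

The $\phi_l$ are compactly supported scaling functions at one resolution, with the two fixed-size boundary groups orthonormalized. For $d>1$ one takes tensor products. Each $\phi_l$ is bounded by $C\sqrt m$ and has support of volume at most $C/m$, and each point lies in at most $C$ supports. Hence $K(x,\cdot)$ is bounded by $Cm$ and vanishes outside a set of volume $C/m$. This gives both (b.2) and $k\le Cm$. ∎

**Proposition 2.** *Consider the WATE with $d=1$, $m=n$, $0<\beta_b=\beta_\omega=\beta<1/8$, and Hölder radii at least one. There are examples satisfying (a.1)–(a.7), (a.8.1) and (a.8.2) in which*

1. *(b.1) holds and $K(x,x)\le Cm$, but $n\,\mathrm{var}\,\hat\psi_3\to\infty$;*
2. *$K$ is the histogram kernel, which satisfies the bound in (b.2), but $n\,\mathrm{var}\,\hat\psi_1\to\infty$.*

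**Proof.** Let $X,Y,A$ be independent, with $X$ uniform and $Y,A$ Bernoulli$(1/2)$. Take $\hat g=g=1$, so that (a.7) holds. For large $n$ put $t=n^{-\beta}$, $J_1=[0,1/n)$ and $J_2=[1/n,\,1/n+t^2)$.

For the first example take $\hat b=\hat\omega=1/2-t$, which satisfies (a.8.1), (a.8.2) and (b.1). Let $L_m$ be spanned by the unit vector

$$
e=(\sqrt n\,1_{J_1}+t^{-1}1_{J_2})/\sqrt2
$$

and by the indicators of $n-1$ equal intervals partitioning the rest of $[0,1]$. Approximating a Hölder function by zero on $J_1\cup J_2$ and by a step function elsewhere gives (a.5). Also $K(x,x)\le Cn$, which gives (a.6) by integrating one variable at a time.

Let $u=K1$. On $J_1$ we have $u=e\int e\ge t\sqrt n/2$, while $\int(u-1)^2\le1$. From (2),

$$
\hat\psi_3=\mathbb V_n\big(\hat\epsilon_1\hat\Delta_1-2\hat\epsilon_1K(X_1,X_2)\hat\Delta_2+\hat\epsilon_1K(X_1,X_2)K(X_2,X_3)\hat\Delta_3\big).
$$

Sum over the positions that observation $i$ can occupy, and use $Ku=u$. This shows that $E(\hat\psi_3|X_i)$ equals a constant plus $n^{-1}t^2\{u(X_i)^2-2u(X_i)\}$. By Bessel's inequality and the independence of the $X_i$, $\mathrm{var}\,\hat\psi_3\ge\sum_i\mathrm{var}\,E(\hat\psi_3|X_i)$. Therefore

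$$
n\,\mathrm{var}\,\hat\psi_3\ge t^4\,\mathrm{var}\{(u(X)-1)^2\}\ge t^4\left\{\frac{(t\sqrt n/2-1)^4}{n}-1\right\}\sim\frac{n^{1-8\beta}}{16}\to\infty.
$$

For the second example let $L_m$ be the histogram space with $n$ equal cells, and take $\hat b=\hat\omega=1/2-t\sqrt n\,1_{J_1}\in L_m$. The $L_2$ errors again equal $t$, and

$$
n\,\mathrm{var}\,\hat\psi_1\ge\mathrm{var}\,E(D|X)=\mathrm{var}\{t^2n1_{J_1}(X)\}=t^4(n-1)\to\infty.\qquad\blacksquare
$$

The examples use fixed values of $\hat b,\hat\omega,\hat g$, but the failure persists for estimators that are rate optimal over the whole model. Start from any such estimators, and replace each by the value above whenever the two are within a large multiple of the optimal rate. This preserves the rates. Under the law above, all three replacements occur with probability at least $1/2$, so the conditional variance is not $O_P(1/n)$.
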